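# The Worst-Case Length of the Neighbor Generation List in Dimension n ≥ 4, to Within a Factor O(n³)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concave minimization algorithm of Benson and Sayin owes its finiteness to a list $L$ of extreme points that have been generated but not yet used. The order in which points leave the list is left open. We ask how short the best order can keep it. Let $M(p,d)$ be the largest number of extreme points of a $d$-dimensional polytope with $p$ facets. For all $n\ge4$ and $p>n$, we give a nondegenerate problem with $n$ variables and at most $p$ constraints on which every run at some time holds at least $cM(p,n-1)/n^3-n-1$ points in $L$. Here $c>0$ is an absolute constant. A simple variant of the algorithm never holds more than $M(p,n-1)$ points. The underlying geometric result is that, for $n\ge4$, the largest pathwidth of the graph of a simple $n$-polytope with at most $p$ facets is $M(p,n-1)$, up to a factor $O(n^3)$ that does not depend on $p$.

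**Key words.** Concave minimization, neighbor generation, extreme point ranking, pathwidth, Upper Bound Theorem.

## 1. Introduction

This article concerns the storage needed by neighbor generation when it is applied to the problem (P) given by

$$\min f(x),\quad\text{subject to } x\in X.$$

Here $X\subset R^n$ is an $n$-dimensional polytope described by at most $p$ inequalities, and $f$ is concave. We write $m$ for the optimal value.

Benson and Sayin [3] solve problem (P) exactly by attaching a graph search to simplicial branch and bound. Each time an extreme point is used, its unused neighbors enter a list $L$. When the linear programs propose no new subdivision point, an arbitrary point is taken from $L$. The linear programs keep a fixed size, but the list does not. One may hope that a good rule for choosing from $L$ would keep it much smaller than the set of all extreme points. The same question arises for the candidate list in extreme point ranking [14].

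In three variables there is reason for this hope. The graph of $X$ is then planar, and a suitable order leaves only $O(\sqrt p)$ points waiting at any time [4]. Kalai [8] conjectured that the graphs of simple polytopes have small separators in every fixed dimension. Loiskekoski and Ziegler [10, 11] disproved this with simple polytopes that have $v$ extreme points and whose smallest separators have size of order $v/\log v$. Theirs is the closest earlier work known to us. The number of facets of those polytopes is proportional to $v$, so they give no bound that is superlinear in $p$.

We obtain bounds in terms of the input parameters $p$ and $n$ that hold uniformly in both. Let $M(p,d)$ be the largest number of extreme points of a $d$-dimensional polytope with $p$ facets. A standard sweep argument gives an order in which at most $M(p,n-1)$ points ever wait. We show the following.

(i) For all $n\ge4$ and $p>n$, there is a simple polytope on which every order leaves at least $cM(p,n-1)/n^3$ points waiting at some time. The constant $c>0$ is absolute.

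(ii) For a suitable concave $f$, every run of the algorithm of [3] obeys the same bound, less $n+1$. This holds for every initial simplex and every selection rule.

(iii) For odd $n\ge5$, the bound in (i) is within a factor $O(n^3)$ of $M(p,n)$, the worst-case cost of storing every extreme point.

(iv) For odd $n$ and $p\ge2n$, the factor $n^3$ in (i) cannot be replaced by $o(n^{1/4})$.

Cyclic polytopes suffice for (i) in even dimension. In odd dimension the estimate they give is too small by a factor of order $p$, and most of the article is devoted to a construction that recovers this factor. It places many copies of the Margulis expander [12] in the graph of one polytope and links them through the extreme points of a cyclic structure. Nearly all of the constraints go to the cyclic structure, which keeps the loss polynomial in $n$. The use of a small parameter to control the facial structure is in the spirit of deformed products [1].

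Section 2 relates the list to a graph parameter and treats cyclic polytopes. Section 3 gives the construction and proves (i) and (ii). Section 4 establishes (iii) and (iv) and discusses the scope of the results.

## 2. Theoretical Prerequisites

Let $V(X)$ be the set of extreme points of $X$. The polytope is *simple*, or nondegenerate, if each extreme point lies on exactly $n$ facets. For $W\subseteq V(X)$, let $\partial W$ be the set of extreme points outside $W$ that have a neighbor in $W$. Define

$$\mathrm{pw}(X)=\min\ \max_i\ |\partial\{x^1,\dots,x^i\}|,$$

where the minimum is over all orderings $x^1,x^2,\dots$ of $V(X)$. This is the *pathwidth* of the graph of $X$ [9].

By the Upper Bound Theorem [13],

$$M(p,2h)=\frac{p}{p-2h}\binom{p-h-1}{h}=\frac p{p-h}\binom{p-h}h,\qquad M(p,2h+1)=2\binom{p-h-1}{h}.\tag{1}$$

We begin with the standard upper bound.

**THEOREM 1.** *Let $n\ge2$, and order $V(X)$ by a linear function that takes distinct values on it. Then every initial segment $W$ satisfies $|\partial W|\le M(p,n-1)$.*

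*Proof.* We may assume that $W$ is nonempty and proper. A hyperplane strictly separates $W$ from the other extreme points. It meets $X$ in an $(n-1)$-dimensional polytope with at most $p$ facets. The extreme points of this section correspond to the edges of $X$ that leave $W$, and each point of $\partial W$ ends such an edge. ∎

We next recall what we need of the algorithm of [3]. It starts from an $n$-simplex $S^0\supseteq X$ and subdivides radially at extreme points of $X$. For a simplex $S$, let $f_S$ be the affine function that agrees with $f$ at the vertices of $S$. The bound assigned to $S$ is the larger of $\min_X f_S$ and the bound of its parent. A list VL records the points already used or considered for subdivision. The algorithm stops when the least bound equals the incumbent value, or when $L$ is found empty.

With $W=\mathrm{VL}\cap V(X)$, every run has the following properties.

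(a) VL begins as the vertex set of $S^0$ and gains one extreme point of $X$ at a time. It contains the vertices of every simplex created.

(b) After step 0.1, and after each insertion into VL with its accompanying update of $L$, we have $\partial W\subseteq L$. Indeed, the unused neighbors of an inserted point are placed in $L$, and a point removed from $L$ is always the next one inserted.

(c) At termination, either $W=V(X)$ (by [3, Theorem 2]), or every point of $X$ lies in some created simplex $S$ with $f_S\ge m$ on $X$.

The next result shows that the bounds need not stop the search early, whatever the objective is on $X$.

**THEOREM 2.** *Let $g:R^n\to R$ be concave, and let $f(x)=g(x)-K\operatorname{dist}(x,X)$. If $K$ is sufficiently large, then every run, from every $S^0$, places all but at most $n+1$ extreme points in VL, and at some time has*

$$|L|\ge \mathrm{pw}(X)-n-1.$$

*Proof.* The function $f$ is concave and equals $g$ on $X$, so $m$ does not depend on $K$. For each $v\in V(X)$, choose an affine function $\phi_v$ with $\phi_v(v)>0$, so that the caps $C_v=\{x\in X\mid\phi_v(x)>0\}$ are pairwise disjoint. Take $K$ so large that each $\phi_v$ is positive on the closed ball of radius $(g(v)-m)/K$ about $v$.

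Suppose that $v\in V(X)$ is not in VL at termination. By (a) and (c), $v$ is a convex combination $\sum\lambda_iv^i$ of points of VL with

$$m\le\sum\lambda_if(v^i)\le g(v)-K\sum\lambda_i\operatorname{dist}(v^i,X).$$

Let $\pi$ be the nearest point map onto $X$. Then $\sum\lambda_i\pi(v^i)$ is within $(g(v)-m)/K$ of $v$, so $\pi(v^i)\in C_v$ for some $i$. The only extreme point in $C_v$ is $v$, so this $v^i$ is a vertex of $S^0$. Since the caps are disjoint, there are at most $n+1$ such points $v$.

Now order $V(X)$ by listing first the initial set $W_0$ of extreme points in VL, then the inserted points in order of insertion, and then the rest. An initial segment contained in $W_0$ has its boundary in $W_0\cup\partial W_0$, and $|W_0|\le n+1$. A segment that extends past the last insertion has at most $n+1$ boundary points. Property (b) covers $W_0$ and the remaining segments. Hence $\mathrm{pw}(X)\le\max|L|+n+1$. ∎

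To bound $\mathrm{pw}(X)$ from below, we choose a set $U\subseteq V(X)$ with $|U|\ge2$. We say that $W$ *halves* $U$ if $|W\cap U|=\lfloor|U|/2\rfloor$, and that $W$ *separates* two points if it contains exactly one of them. Every ordering has an initial segment that halves $U$. Such a set separates two independent uniform points of $U$ with probability at least $4/9$. We compare this probability with $|\partial W|$ by joining the points with a random path, as in the canonical path method [15].

**THEOREM 3.** *Let $n\ge4$, $p>n$ and $h=\lfloor n/2\rfloor$. If $X$ is dual to the cyclic $n$-polytope with $p$ vertices, then*

$$\mathrm{pw}(X)\ge\frac1{9hp}\binom{p-\lceil n/2\rceil}{h}.$$

*Proof.* The polytope $X$ is simple. Number its facets $1,\dots,p$ in the usual way, and apply Gale's evenness condition [6]. For even $n$, any $h$ disjoint pairs of consecutive numbers determine an extreme point. For odd $n$, so do any $h$ such pairs in $\{1,\dots,p-1\}$ together with $p$. Let $U$ be the set of these points.

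Encode a point of $U$ as a word with one letter for each pair and one blank for each unused number. The words have length $p-\lceil n/2\rceil$ and contain $h$ identical letters. Exchanging a letter with an adjacent blank changes one facet, and so follows an edge of $X$.

Let $W$ halve $U$. Apply to a uniform word an independent uniform permutation of its positions. By bubble sort, write the permutation as a product of adjacent transpositions in which each transposition occurs at most $p$ times. The first and last words are independent and uniform. Given the permutation, every intermediate word is uniform.

At most $2h$ adjacent transpositions alter a given word. Hence the expected number of nontrivial moves into or out of that word is at most $4hp/|U|$. If $W$ separates the first and last words, then some nontrivial move has an end in $\partial W$. Thus $4/9\le4hp|\partial W|/|U|$. ∎

Finally, we shall use the following form of a theorem of Margulis [12] and of Gabber and Galil [5]; see [7, Construction 8.1 and Theorem 8.2]. Let

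$$\Gamma_1(i,j)=(i+2j,\,j),\qquad\Gamma_2(i,j)=(i,\,j+2i).$$

Let $E_N$ be the 8-regular multigraph on $\{0,\dots,N-1\}^2$ that joins each $u$ to $\Gamma_1u$, $\Gamma_1u+(1,0)$, $\Gamma_2u$ and $\Gamma_2u+(0,1)$, reduced modulo $N$. There is an absolute constant $c_0>0$ such that the number of edges leaving any vertex set $A$ is at least

$$c_0\min\{|A|,\,N^2-|A|\}.\tag{2}$$

## 3. The Lower Bound

### 3.1. STATEMENT OF THE CONSTRUCTION

Let $n=2r+5$ with $r\ge0$. The construction depends on integers $N\ge2$, $q\ge n$ and $\rho\ge nq/N$, and on a small number $\varepsilon>0$. The variables are

$$y=(y_1,y_2,y_3),\qquad z=(z_1,z_2),\qquad a=(a_0,\dots,a_{2r-1}).$$

There are seven families of inequalities. The first six correspond to the facets of the unit cube in $y$ and use the affine functions in Table I.

*Table I. Data for the first six families*

| $F$ | $\ell_F(y)$ | $\kappa_F(y)$ | $d_F(y,z)$ |
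|---|---|---|---|
| 1 | $y_1$ | $1$ | $z_1$ |
| 2 | $y_2$ | $1$ | $z_2$ |
| 3 | $y_3$ | $1$ | $z_1+z_2+1/3$ |
| 4 | $1-y_1$ | $1+y_3$ | $z_1-Ny_2$ |
| 5 | $1-y_2$ | $1+y_3$ | $z_2$ |
| 6 | $1-y_3$ | $1+y_1+y_2$ | $z_1+z_2+(1+y_1+y_2)/3$ |

Put $\psi_{F,s}=s\,d_F-\tfrac12s(s-1)\kappa_F$. Inequality $(F,s)$ is

$$\ell_F(y)\ge\varepsilon\,\psi_{F,s}(y,z),\qquad F=1,\dots,6,\quad s=-BN,\dots,BN,\tag{3}$$

where $B$ is the absolute integer constant supplied by Theorem 4 below.

The seventh family is

$$\xi^{2r+2}-\sigma(z)\,\xi^{2r+1}+\frac{\ell_7(y)}{\varepsilon}\,\xi^{2r}+\sum_{i=0}^{2r-1}a_i\xi^i\ge0,\qquad\xi=1,\dots,q,\tag{4}$$

where

$$\ell_7(y)=\tfrac52-y_1-y_2-y_3,\qquad\sigma(z)=\tfrac{2\rho}3(z_1-N)+\tfrac12.$$

All of these inequalities are linear in $(y,z,a)$.

Where $\kappa_F>0$, set $t_F=d_F/\kappa_F$. Since $\psi_{F,s+1}-\psi_{F,s}=\kappa_F(t_F-s)$, the integers $s$ that maximize $\psi_{F,s}$ form the set $I(t_F)$, where

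$$I(t)=\{t,t+1\}\ \text{ for integer } t,\qquad I(t)=\{\lceil t\rceil\}\ \text{ otherwise}.\tag{5}$$

The families have different tasks. Edges of the polyhedron that run near edges of the cube will shear and translate $z$, and so reproduce the graph $E_N$. Meanwhile $r$ pairs of consecutive inequalities (4) stay tight. Near the plane $\ell_7=0$ one more pair becomes tight, and any of the $r+1$ pairs can then be released.

### 3.2. AN AUXILIARY GRAPH

A *corner* is a point of $\{0,1\}^3$ other than $(1,1,1)$. Family $F\le6$ is *live* at the corner $v$ if $\ell_F(v)=0$. Thus one family from each of $\{1,4\}$, $\{2,5\}$ and $\{3,6\}$ is live.

For a corner $v$, draw in the $z$-plane all lines on which $t_F(v,z)$ is an integer for some live $F$. These form three classes of equally spaced parallel lines. No three are concurrent: if the first two values $t_F$ are integers, then $z\in Z^2$, and the third value lies in $\frac13+\frac12Z$. The arrangement is independent of $N$ and invariant under $2Z^2$. A *node* is a pair $(v,z)$ in which $z$ is a crossing point of this arrangement.

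Adjacent corners $v,v'$ have two live families in common. Define an invertible affine map $\Theta_{vv'}$ of the plane by requiring

$$t_F(v',\Theta_{vv'}z)=t_F(v,z)\quad\text{for both common families } F.$$

By Table I, its linear part is independent of $N$, and its constant part is $N$ times a fixed vector.

Let $H$ be the graph on the nodes with two kinds of edges. A *short edge* joins consecutive nodes on a line of one arrangement. A *long edge* joins $(v,z)$ to $(v',\Theta_{vv'}z)$ when both common families have integer values $t_F(v,z)$. Every degree in $H$ is at most five.

For $0\le i,j<N$, *terminal* $(i,j)$ is the node at the corner $(1,1,0)$ with $z=(i+N,j)$. There $t_4=i$ and $t_5=j$.

**THEOREM 4.** *There are an integer $B\ge2$ and a number $c_1>0$ such that, for every $N\ge2$, $H$ has a finite subgraph $H_N$ that contains the terminals and has the following properties.*

*(i) At every node of $H_N$, $|t_F|\le BN-1$ for each live $F$.*

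*(ii) If a set $W$ of nodes of $H_N$ contains exactly $\alpha$ terminals, then at least $c_1\min\{\alpha,N^2-\alpha\}$ nodes outside $W$ are adjacent to $W$ in $H_N$.*

*Proof.* We first compose the maps $\Theta_{vv'}$ around three faces of the cube. On each edge at $000$ the map is the identity.

On the walk $000,100,101,001,000$, the second edge preserves $t_2$ and $t_4$, and sends $z$ to $(2z_1,z_2)$. The third edge preserves $t_2$ and $t_6$, so it keeps the second coordinate and halves the sum of the coordinates. The composition is

$$\Phi_1(z)=(z_1-z_2/2,\ z_2).$$

In the same way, the walk $000,010,011,001,000$ gives

$$\Phi_2(z)=(z_1,\ z_2-z_1/2).$$

On the walk $000,100,110,010,000$, the second edge preserves $t_3$ and $t_4$, and the third acts as the identity. The composition is

$$\Phi_3(z)=z+N(1,-1).$$

Now $\Phi_1^{-4}=\Gamma_1$ and $\Phi_2^{-4}=\Gamma_2$. Also, $\Phi_1^2\Phi_3\Phi_1^{-2}$ is translation by $N(2,-1)$, which together with $\Phi_3$ generates all translations by $NZ^2$. The walk $110,010,000$ acts as the identity. Therefore, for $l=1,2$ and $w\in Z^2$, the map

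$$z\mapsto\Gamma_lz+Nw\tag{6}$$

is the composition along a closed walk from $110$ that depends only on $l$ and $w$.

Consider an edge of $E_N$, and let $z,z'$ be the positions of the corresponding terminals, in the order used to define the edge. Then $z'$ is within distance one of the image of $z$ under a map (6). Here $w$ belongs to a fixed finite set, because reduction modulo $N$ subtracts at most $2N$ from a coordinate.

We follow the associated walk in $H$. At each corner, use short edges to reach a nearest node at which the two families shared with the next corner have integer values. Then take the long edge. By periodicity, each such adjustment has bounded size and uses a bounded number of short edges. The linear parts of the maps $\Theta_{vv'}$ are fixed, so the accumulated displacement from the exact image of $z$ is bounded too. A bounded number of further short edges reaches $z'$. Thus every edge of $E_N$ is represented by a path in $H$ of length at most an absolute constant $D$.

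Let $H_N$ be the union of these paths. Along any edge of $H$, the quantity $\|z\|+N$ grows by at most an absolute factor. This gives (i).

A given node lies on at most $8\cdot6^D$ of the paths, since at most $6^D$ terminals are within distance $D$ of it. A path whose ends are separated by $W$ contains a node outside $W$ that is adjacent to $W$. Hence (ii) follows from (2), with $c_1=c_0/(8\cdot6^D)$. ∎

### 3.3. EXTREME POINTS AND EDGES

Call a subset of $\{1,\dots,q-1\}$ *spread* if any two of its elements differ by at least three. For a spread set $R$ with $r$ elements, put

$$\hat R=\bigcup_{\nu\in R}\{\nu,\nu+1\},\qquad\Pi_R(\xi)=\prod_{\nu\in R}(\xi-\nu)(\xi-\nu-1).$$

The polynomial $\Pi_R$ is positive at all integers outside $\hat R$. Let $\xi_1<\dots<\xi_{q-2r}$ be the elements of $\{1,\dots,q\}\setminus\hat R$, and set $\xi_0=-\infty$ and $\xi_{q-2r+1}=+\infty$.

For a real number $\sigma$, let $\sigma'$ be $\sigma$ minus the sum of the elements of $\hat R$. Choose $l$ with $\xi_{l-1}+\xi_l\le\sigma'\le\xi_l+\xi_{l+1}$, and define

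$$Q_{R,\sigma}(\xi)=\Pi_R(\xi)\,(\xi-\xi_l)\,(\xi-\sigma'+\xi_l).$$

If two values of $l$ qualify, they give the same polynomial, and we call $\sigma$ a *breakpoint*. Breakpoints are integers.

The polynomial $Q_{R,\sigma}$ is monic, its roots sum to $\sigma$, and it is nonnegative on $\{1,\dots,q\}$. Its zeros in that set are $\hat R\cup\{\xi_l,\xi_{l+1}\}$ at the breakpoint $\sigma'=\xi_l+\xi_{l+1}$. They are $\hat R\cup\{\xi_l\}$ when $\sigma$ is not a breakpoint.

Write $t(\sigma)=(\sigma-\frac12)/\rho$. A *station* for $R$ is a pair $(\sigma,j)$ with $j\in\{0,\dots,N-1\}$ and $0\le t(\sigma)<N$, such that either $t(\sigma)$ is an integer or $\sigma$ is a breakpoint. The two alternatives exclude each other.

Let $G_R$ be the graph obtained by adding the stations to $H_N$. Consecutive stations with the same $j$ are joined, and the station $(\rho i+\frac12,j)$ is joined to terminal $(i,j)$.

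We give each vertex of $G_R$ a *label*, which is a set of $n$ inequalities.

- The label of a node $(v,z)$ consists of $(F,s)$ for live $F$ and $s\in I(t_F(v,z))$, together with the inequalities (4) for $\xi\in\hat R$.
- The label of a station $(\sigma,j)$ consists of $(4,s)$ for $s\in I(t(\sigma))$, of $(5,j)$ and $(5,j+1)$, and of the inequalities (4) at the zeros of $Q_{R,\sigma}$.

**THEOREM 5.** *There is a simple $n$-dimensional polytope $X$ with at most $6(2BN+1)+q+n+1$ facets whose graph contains every $G_R$ as a subgraph. Two vertices of these graphs are the same extreme point exactly when their labels agree.*

*Proof.* We show that, for small $\varepsilon$, each label is exactly the tight set of an extreme point of the system (3), (4).

*Case 1. The label belongs to a node $(v,z)$.* Replace $y$ by the three variables $\eta_F=\ell_F(y)/\varepsilon$, $F$ live. Replace $a$ by $a'=\varepsilon a$. Divide the live inequalities (3) by $\varepsilon$, and multiply (4) by $\varepsilon$. The coefficients of the resulting system extend continuously to $\varepsilon=0$.

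At $\varepsilon=0$, the families that are not live read $1\ge0$. The others read

$$\eta_F\ge\psi_{F,s}(v,z),\qquad\ell_7(v)\xi^{2r}+\sum_ia_i'\xi^i\ge0,$$

where $\ell_7(v)\ge\frac12$. Take $\eta_F=\max_s\psi_{F,s}(v,z)$, and choose $a'$ so that the polynomial equals $\ell_7(v)\Pi_R$. By (5) and Theorem 4(i), this point is feasible and its tight set is the label.

The $n$ tight equations have a unique solution. The two families that have two tight inequalities each determine $z$ by subtraction. Then $\eta$ is determined, and the $2r$ prescribed zeros determine $a'$.

*Case 2. The label belongs to a station $(\sigma,j)$.* Let $v^*=(1,1,\frac12)$, the common zero of $\ell_4,\ell_5,\ell_7$. The other four functions $\ell_F$ are positive there. Replace $y$ by $\eta_F=\ell_F(y)/\varepsilon$ for $F=4,5,7$, and divide families 4 and 5 by $\varepsilon$.

At $\varepsilon=0$, families 1, 2, 3 and 6 hold strictly. The others read

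$$\eta_F\ge\psi_{F,s}(v^*,z)\quad(F=4,5),\qquad\xi^{2r+2}-\sigma(z)\xi^{2r+1}+\eta_7\xi^{2r}+\sum_ia_i\xi^i\ge0.$$

Notice that $t_4(v^*,z)=t(\sigma(z))$. Choose $z$ with $\sigma(z)=\sigma$ and $t_5(v^*,z)=j$. Let $\eta_4,\eta_5$ be as small as possible, and choose $\eta_7$ and $a$ so that the polynomial equals $Q_{R,\sigma}$. This point is feasible and its tight set is the label.

The tight equations again have a unique solution. If $t(\sigma)$ is an integer, families 4 and 5 determine $z,\eta_4,\eta_5$, and the $2r+1$ zeros determine $\eta_7$ and $a$. If $\sigma$ is a breakpoint, the $2r+2$ zeros determine $z_1,\eta_7$ and $a$. Family 5 then determines $z_2$ and $\eta_5$, and family 4 determines $\eta_4$.

In both cases, nonsingularity of the tight equations and strictness of the other inequalities persist for small $\varepsilon>0$. There are finitely many labels, so one value of $\varepsilon$ serves for all.

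Add the $n+1$ inequalities of a simplex that contains all of these extreme points in its interior. Then perturb the right-hand sides slightly and generically. The result is a simple polytope $X$ in which every label is still the tight set of an extreme point.

Distinct vertices of $G_R$ have distinct labels, since a label determines the corner (or $v^*$) and then $z$. It remains to check that adjacent vertices of $G_R$ have labels that share $n-1=2r+4$ inequalities. They always share the $2r$ inequalities indexed by $\hat R$. The other four are as follows.

- On a short edge, two come from the family of the line, and one from each other live family.
- On a long edge, or an edge from a station to a terminal, two come from each of the two common families.
- Between consecutive stations, two come from family 5, one from family 4, and one from the zero $\xi_l$.

In a simple polytope, distinct extreme points on $n-1$ common facets are adjacent. ∎

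### 3.4. THE LENGTH OF THE LIST

We can now prove the main result.

**THEOREM 6.** *There is an absolute constant $c>0$ such that, for all $n\ge4$ and $p>n$, some simple $n$-dimensional polytope $X$ with at most $p$ facets satisfies*

$$\mathrm{pw}(X)\ge\frac{c\,M(p,n-1)}{n^3}.$$

*For this $X$ and any $f$ given by Theorem 2, every run of the algorithm of [3] at some time has $|L|\ge cM(p,n-1)/n^3-n-1$.*

*Proof.* By Theorem 2, only the first statement needs proof. Put $h=\lfloor n/2\rfloor$ and $M=M(p,n-1)$. Let $C_0$ be a sufficiently large absolute constant.

*Case 1. $n$ is even.* By (1), $\binom{p-h}h=M(p-n+1)/n$. Since $(p-n+1)/p\ge1/n$, Theorem 3 gives a polytope of pathwidth at least $M/(9hn^2)$.

*Case 2. $n$ is odd and $p\le C_0n^2$.* By (1), Theorem 3 gives pathwidth at least $M(p-n+1)/(9hp^2)$. This is at least $M/(18hn^2)$ if $p\le2n$. Otherwise it is at least $M/(18hp)\ge M/(9C_0n^3)$.

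*Case 3. $n=2r+5$ and $p>C_0n^2$.* Here $h=r+2$. Apply Theorem 5 with

$$N=\Big\lfloor\frac p{36Bn}\Big\rfloor,\qquad q=p-6(2BN+1)-n-1,\qquad\rho=\Big\lceil\frac{np}N\Big\rceil.$$

The polytope $X$ has at most $p$ facets. For $C_0$ large we have $N\ge2$ and

$$N\ge\frac p{72Bn},\qquad q-1\ge\Big(1-\frac1n\Big)p\ge25n^2,\qquad\rho\le73Bn^2.\tag{7}$$

We first define $U$. Let $T$ be a spread set with $r+1$ elements, let $0\le j<N$, and put $\sigma_T=\sum_{\nu\in T}(2\nu+1)$. Then $3\le\sigma_T\le nq\le\rho N$. For every $r$-element subset $R$ of $T$, the number $\sigma_T$ is a breakpoint, so $(\sigma_T,j)$ is a station for $R$. Its label depends only on $T$ and $j$, and determines them. Call the resulting extreme point $u(T,j)$, and let $U$ be the set of all these points.

Let $W$ halve $U$, and let $\beta_R$ be the number of vertices of $G_R$ in $\partial W$. We claim that

$$\sum_R\beta_R\le2n\,|\partial W|.\tag{8}$$

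To see this, fix an extreme point, and let $Y$ index its tight inequalities (4). If the point lies in $G_R$, then $|Y|\le2r+2$, and $\hat R$ is obtained from $Y$ by deleting $|Y|-2r$ elements. When two elements are deleted, all integers between them lie in $\hat R$. Since $R$ is spread, the two differ by one or by three. Thus there are at most $2(2r+2)\le2n$ possibilities for $R$, which proves (8).

Next fix $R$, and consider the points $u(R\cup\{\nu\},j)$ of $U$. For each terminal $(i,j)$, the terminal and the stations $(\sigma,j)$ with $\lfloor t(\sigma)\rfloor=i$ form a path in $G_R$. These $N^2$ paths are disjoint. They cover the points under consideration, and each contains at most $\rho$ of them.

At most $\beta_R$ of the paths meet both $W$ and its complement. By Theorem 4(ii), all but at most $\beta_R/c_1$ terminals lie on one side of $W$. Call a point $u(R\cup\{\nu\},j)$ *exceptional for $R$* if it lies on the other side. With $C_1=1+1/c_1$, it follows that

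$$\text{at most } C_1\rho\beta_R \text{ points are exceptional for } R.\tag{9}$$

Now choose $\nu_1,\dots,\nu_{r+1},\nu_1',\dots,\nu_{r+1}'$ uniformly from $\{1,\dots,q-1\}$, and $j_0,\dots,j_{r+1}$ uniformly from $\{0,\dots,N-1\}$, all independently. Let $\mathcal E$ be the event that the first $2r+2$ numbers differ pairwise by at least three. By (7), $\mathcal E$ fails with probability at most

$$\binom{2r+2}2\frac5{q-1}\le\frac1{10}.$$

On $\mathcal E$, define

$$u_l=u(\{\nu_1',\dots,\nu_l',\nu_{l+1},\dots,\nu_{r+1}\},\,j_l),\qquad l=0,\dots,r+1.$$

The points $u_0$ and $u_{r+1}$ are defined on the larger event that the $\nu_l$ and the $\nu_l'$ each form a spread set of $r+1$ elements. Given that event, they are independent and uniform in $U$. Hence, with probability at least $\frac9{10}\cdot\frac49-\frac1{10}=\frac3{10}$, the event $\mathcal E$ holds and $W$ separates $u_0$ from $u_{r+1}$.

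In that case $W$ separates $u_{l-1}$ from $u_l$ for some $l$. One of these two points is then exceptional for

$$R_l=\{\nu_1',\dots,\nu_{l-1}',\nu_{l+1},\dots,\nu_{r+1}\}.$$

For fixed $l$ and $R$, the event $R_l=R$ has probability $r!/(q-1)^r$. Given this event, each of $(\nu_l,j_{l-1})$ and $(\nu_l',j_l)$ is uniform over $(q-1)N$ values. By (9) and (8),

$$\frac3{10}\le(r+1)\sum_R\frac{r!}{(q-1)^r}\cdot\frac{2C_1\rho\beta_R}{(q-1)N}\le\frac{4C_1\rho\,n\,(h-1)!}{(q-1)^{h-1}N}\,|\partial W|.$$

From (7), $(q-1)^{h-1}\ge p^{h-1}/2$. Using the other estimates in (7) and $h/n\ge2/5$, we obtain

$$|\partial W|\ge\frac{c_2\,p^h}{h!\,n^3}$$

for an absolute constant $c_2>0$. Finally, (1) gives $M\le2p^h/h!$. ∎

## 4. Consequences and Limits

The upper bound in Theorem 1 can be enforced by a small change to the algorithm of [3]. Choose $S^0$ with no vertex in $X$. Fix a linear function that has distinct values on $V(X)$ and is least at the extreme point found in step 0.2. Omit step $k.7$(i), and in step $k.7$(ii) always remove the point of $L$ with the least value.

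Every extreme point but the first has a lower neighbor. The points are therefore used in increasing order, as in Murty's ranking [14], and $|L|\le M(p,n-1)$ throughout. The variant is still finite and exact: each removal uses a new extreme point, and the list is found empty only after all have been evaluated. By Theorem 6, for $n\ge4$ no ordering improves on this worst-case guarantee by more than a factor $O(n^3)$.

What the guarantee saves depends on the parity of $n$. For even $n$ and $p\ge2n$, (1) shows that $M(p,n-1)$ is of order $(n/p)M(p,n)$. For odd $n$, (1) gives $M(p,n)\le2M(p,n-1)$. Thus, for odd $n\ge5$ and all $p>n$, the polytopes of Theorem 6 satisfy

$$\mathrm{pw}(X)\ge\frac c{2n^3}M(p,n)\ge\frac c{2n^3}|V(X)|.$$

Dimension three is a real exception. There $\mathrm{pw}(X)=O(\sqrt p)$ by planarity [4], while $M(p,2)=p$.

The last result shows that some power of $n$ must appear in Theorem 6.

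**THEOREM 7.** *There is an absolute constant $C$ such that, for odd $n\ge5$ and $p\ge2n$, every simple $n$-dimensional polytope $X$ with at most $p$ facets satisfies $\mathrm{pw}(X)\le Cn^{-1/4}M(p,n-1)$.*

*Proof.* Write $n=2h+1$, $\gamma=p/h\ge4$ and $\bar M=M(p,n)$. Then $|V(X)|\le\bar M\le2M(p,n-1)$. By (1), $\bar M\ge(\gamma/2)^h\ge\gamma^{h/2}$.

Mark each facet independently with probability $\frac12$. The *level* of an extreme point is the number of marked facets through it. Levels of neighbors differ by at most one. If $V(X)$ is ordered by level, the boundary of each initial segment therefore lies in two levels.

Suppose that the facet sets of two distinct extreme points have a symmetric difference of size $2\delta$. Their levels agree with probability $\binom{2\delta}\delta4^{-\delta}\le\delta^{-1/2}$. For a fixed extreme point, the number of extreme points with $2\delta\le h/20$, itself included, is at most

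$$\sum_{i\le h/20}\binom pi\le(20e\gamma)^{h/20}\le\gamma^{h/5}\le4^{-3h/10}\bar M.$$

Hence the expected sum of the squares of the level sizes is at most

$$\bar M^2\big(4^{-3h/10}+(40/h)^{1/2}\big)=O(\bar M^2n^{-1/2}).$$

For some marking, every level thus has $O(\bar Mn^{-1/4})$ points. ∎

For odd $n\ge5$ and $p\ge2n$, the largest value of $\mathrm{pw}(X)/M(p,n-1)$ over simple polytopes therefore lies between constant multiples of $n^{-3}$ and $n^{-1/4}$. We have not determined the exact power.

These are worst-case results. The polytopes of Section 3 involve a small parameter, and the objective of Theorem 2 falls steeply outside $X$, so nothing is claimed about typical problems. The bounds also concern methods that store their unused neighbors, and they do not bound the storage needed for problem (P) itself. Reverse search [2] enumerates the extreme points of a simple polytope with no such list. For $n\ge4$, a substantial worst-case saving beyond Theorem 1 requires a change of that kind, since no rule for choosing from $L$ can provide it.
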